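# Noisy Population Recovery with Unbounded Support

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the recovery of a distribution on $n$-bit strings from samples whose bits are flipped independently. The problem is solvable in polynomial time when the support is small, and it needs $\exp(\Omega(n^{1/3}))$ samples in general. We show that the support bound can be replaced by an arbitrary power-law bound on the tail of the sorted probabilities. At every fixed noise level, a distribution whose Rényi entropy of any fixed order $q<1$ is at most $\log k$ can be recovered to $\ell_1$ error $\varepsilon$ in time $\mathrm{poly}(k/\varepsilon)\,n\log n$. Hence every family that is closed under relabeling and learnable from $\mathrm{poly}(k/\varepsilon)$ clean samples is learnable in polynomial time from noisy ones. The condition $q<1$ is sharp: with Shannon entropy at most $H$, the complexity is $\exp(\exp(\Theta(H/\varepsilon)))$, up to a factor $\log n$. We also locate a second threshold. If the effective support size at accuracy $\eta$ grows like $\exp(\log^\beta(1/\eta))$, then quasi-polynomial recovery is possible exactly when $\beta<2$.

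## 1 INTRODUCTION

Population recovery is a basic model of unsupervised learning from corrupted data (Dvir et al., 2012; Wigderson and Yehudayoff, 2012). A string $x\in\{0,1\}^n$ is drawn from an unknown distribution $\pi$, and each bit is flipped with probability $(1-\mu)/2$. The learner sees only the corrupted strings and must estimate $\pi$. This is the task of an analyst whose data were privatized by randomized response, and it is also a special case of learning mixtures of product distributions.

Two extreme cases are understood. If $\pi$ is supported on $k$ strings, the problem is solvable in time polynomial in $k$, $n$ and $1/\varepsilon$ for every fixed $\mu$ (De et al., 2016). If $\pi$ is arbitrary, estimating a single probability takes $\exp(\Omega(n^{1/3}))$ samples (Polyanskiy et al., 2017; De et al., 2020).

Neither case describes a population that follows Zipf's law, where the support is huge but most of the mass lies on few strings. The relevant quantity there is the **effective support size**
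$$
K_\pi(\eta)=\min\{|L| : L\subseteq\{0,1\}^n,\ \pi(L)\ge 1-\eta\}.
$$
Without noise, $K_\pi$ governs the sample complexity, and the tail can be ignored. With noise it cannot. The known estimators for $K$ strings can amplify unmodeled mass by a large power of $K$. Unless the tail is very steep, including more strings makes their error bounds worse.

In this work we determine how far the bounded-support assumption can be relaxed. The results are the following, for every fixed $\mu\in(0,1)$.

- **Every power-law tail is tractable.** If $K_\pi(\eta)\le(k/\eta)^b$ for all $\eta$, with $b$ any constant, then $\mathrm{poly}(k/\varepsilon)\log n$ samples suffice, and the running time is $n$ times as large. This covers every Zipf exponent above $1$ and every Rényi order below $1$.
- **Noise preserves polynomial learnability.** For families closed under relabeling, this tail condition is necessary for polynomial, dimension-free learning even from clean samples.
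- **Quasi-polynomial learnability has a threshold.** Suppose $\log K_\pi(\eta)$ grows like $\log^\beta(1/\eta)$. For $\beta<2$, recovery takes quasi-polynomial time. At $\beta=2$ it needs $\exp(\exp(\Omega(\log^{1/3}(1/\varepsilon))))$ samples.
- **Shannon entropy costs an extra exponential.** With entropy at most $H$, the complexity is $\exp(\exp(\Theta(H/\varepsilon)))$ up to a factor $\log n$, compared with $\exp(\Theta(H/\varepsilon))$ without noise.

Section 2 discusses earlier work and Section 3 sets up the problem. Section 4 gives the algorithm, Section 5 the lower bounds, and Section 6 the remaining questions. The supplementary sections contain all proofs.

## 2 RELATED WORK

Dvir et al. (2012) introduced population recovery, with erasures as the source of corruption. Moitra and Saks (2013) solved the erasure version in polynomial time for arbitrary distributions. For bit flips and support size $k$, Wigderson and Yehudayoff (2012) obtained the dependence $k^{O(\log k)}$, and Lovett and Zhang (2015) improved it to $k^{O(\log\log k)}$. De et al. (2016) reached $(k/\varepsilon)^{\tilde O(1/\mu^4)}$. All three bit-flip results assume exact sparsity.

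Batman et al. (2013) dropped the support bound and considered the weaker task of listing the heavy strings without their probabilities. Under bit flips their algorithm is quasi-polynomial. For estimating the probabilities of an arbitrary distribution, Polyanskiy et al. (2017) and De et al. (2020) proved matching bounds that are exponential in $n^{1/3}$. To our knowledge, no polynomial or quasi-polynomial bound was available for general power-law tails, even for the sample complexity. The noiseless rate under a Shannon entropy bound is due to Han et al. (2015).

Our estimator uses three known devices. Suppressing distant strings by a filter is due to Lovett and Zhang (2015). Keeping only the monomials that lie below candidate strings is due to De et al. (2016). The univariate polynomial is the standard small-error approximation of OR (Kahn et al., 1996; Buhrman et al., 1999). We add a hierarchy of filters, in which longer candidate lists are used at larger distances. This converts decay in the *rank* of a string into decay in its *Hamming distance* from the target, and the latter outweighs the growth of the polynomial.

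The lower bounds use moment matching (see Wu and Yang, 2020) on a perturbation of the square nodes of Špalek (2008). The threshold $\beta=2$ parallels Stieltjes' classical threshold $e^{-\sqrt w}$ for the moment problem on a half-line.

## 3 PROBLEM FORMULATION

### 3.1 Observation Model and Objective

Let $\mu\in(0,1)$ be known. A noisy sample $y$ is obtained by drawing $x\sim\pi$ and flipping each bit independently with probability $(1-\mu)/2$. We write $T_\mu\pi$ for the law of $y$ and extend $T_\mu$ linearly to signed measures.

From independent noisy samples, the learner must output the nonzero entries of a vector $\hat\pi$ such that $\|\hat\pi-\pi\|_1\le\varepsilon$ with probability at least $1-\delta$. Here $\varepsilon,\delta\in(0,1)$. The learner is told nothing about the location of the support, and nonzero probabilities may be arbitrarily small.

Logarithms are natural, and time counts arithmetic operations. We identify a string $x$ with its set of ones, write $|x|$ for its size, and put $x^S=\prod_{i\in S}x_i$.

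### 3.2 Tail Assumption

**Assumption 1 (Tail decay).** For known $b\ge1$, $\beta\ge1$ and $k\ge3$,
$$
K_\pi(\eta)\le\exp\big(b\log^\beta(k/\eta)\big)\qquad\text{for all }\eta\in(0,1).
$$

For $\beta=1$ this reads $K_\pi(\eta)\le(k/\eta)^b$. The assumption restricts only the sorted probabilities, so the strings may be placed adversarially.

Call a family of distributions on cubes of arbitrary dimension **closed under relabeling** if it contains the image of each member under every injection of its support into any cube. For such families a bound on $K_\pi$ is needed even without noise.

**Lemma 1.** *Let $\mathcal P$ be closed under relabeling. Suppose that $N$ clean samples suffice, in every dimension, to learn each member of $\mathcal P$ to $\ell_1$ error $\varepsilon$ with probability $2/3$. Then $K_\pi(2\varepsilon)\le N$ for all $\pi\in\mathcal P$.*

Conversely, the empirical distribution of $O(K_\pi(\varepsilon)/\varepsilon^2)$ clean samples has expected error $O(\varepsilon)$.

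## 4 POPULATION RECOVERY UNDER TAIL DECAY

Throughout this section Assumption 1 holds with $1\le\beta<2$, and
$$
A=2+2\log(2/\mu^2),\qquad B=12Ab,\qquad \Lambda=\log(k/\varepsilon).
$$
We need two auxiliary facts. The first provides candidate lists of any desired quality. These lists may contain many strings of probability zero.

**Lemma 2.** *For every $u\ge\log k$ one can compute, with probability $1-\delta$, a set $L(u)$ such that*
$$
|L(u)|\le e^{Bu^\beta},\qquad \pi(L(u))\ge1-e^{-u}.
$$
*This takes $e^{O(Bu^\beta)}\log(2n/\delta)$ samples and $O(n)$ time per sample.*

**Lemma 3.** *Let $R>\ell\ge1$ be integers. There are an integer $t$ with*
$$
\ell\le t\le\min\{R,\ 4\sqrt{R\ell}\,\log(eR/\ell)\}
$$
*and an explicit polynomial $p(w)=\sum_{j=0}^tc_j\binom wj$ such that $p(0)=1$, $|p(w)|\le e^{-\ell}$ for $w=1,\dots,R$, and $|c_j|\le2^j$ for all $j$.*

### 4.1 Estimating One Probability

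Fix an integer $\ell\ge\log k$ and a target string $a$. We estimate $\pi(a)$ to within $O(e^{-\ell})$. Adding $a$ modulo $2$ to all samples and list entries, we may assume $a=0$.

**Parameters.** For $u\ge2\ell$, put $R=\lceil16Bu^\beta/\mu^2\rceil$ and take $t$ and $p$ from Lemma 3. Call $u$ **admissible** if
$$
(8eR/t)^t\le e^{u/2}.\tag{1}
$$
The degree $t$ grows essentially like $u^{\beta/2}$, so admissible values exist because $\beta<2$. Define
$$
u_j=2^ju,\qquad R_j=4^jR,\qquad J=\min\{j:u_j\ge2Bu^\beta\}.
$$

**Two copies.** From one noisy sample of $x$ we can simulate strings $y'$ and $y''$ that, given $x$, are independent noisy copies of $x$ with parameter $\mu/2$ (Section 7). The variable $\zeta_i=(y_i''-\frac12+\frac\mu4)\cdot\frac2\mu$ has conditional mean $x_i$ and satisfies $|\zeta_i|\le2/\mu$.

**Filter.** Let
$$
Z=\bigcup_{j=0}^J\{z\in L(u_j):|z|>R_j\}.
$$
We say that $y'$ *passes* if $|y'\cap z|<|z|/2$ for every $z\in Z$.

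**Statistic.** Let $\mathcal C=\{0\}\cup\{x\in L(u):|x|\le R\}$. Let $\mathcal D$ be the family of sets of size at most $t$ that are contained in some member of $\mathcal C$. Define
$$
X_a=\mathbf 1\{y'\text{ passes}\}\sum_{S\in\mathcal D}c_{|S|}\prod_{i\in S}\zeta_i.\tag{2}
$$

**Theorem 4 (Pointwise error).** *Let $u$ be admissible, and let the lists $L(u_0),\dots,L(u_J)$ have the properties in Lemma 2. Then, for a fresh sample,*
$$
|\mathbb E X_a-\pi(a)|\le12e^{-\ell},\qquad |X_a|\le e^{O(Bu^\beta)}.
$$

The tail mass $e^{-u}$ is never multiplied by the large bound on $|X_a|$. A tail string at distance about $R_j$ is amplified by at most $e^{(j+1)u/2}$, while the filter leaves mass at most $2e^{-2^ju}$ at that distance.

### 4.2 Recovering the Distribution

> **Algorithm 1: Recovery under tail decay**
>
> 1. Set $\ell=\lceil2B\Lambda^\beta\rceil$, and let $u$ be the least admissible integer.
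> 2. Compute $L(\Lambda)$ and $L(u_0),\dots,L(u_J)$ by Lemma 2.
> 3. For each $a\in L(\Lambda)$, let $\hat\pi(a)$ be the average of $X_a$ over $e^{O(Bu^\beta)}\log(2/\delta)$ fresh samples.
> 4. Set $\hat\pi=0$ outside $L(\Lambda)$.

**Theorem 5 (Total error).** *Under Assumption 1 with $1\le\beta<2$, Algorithm 1 satisfies $\|\hat\pi-\pi\|_1\le\varepsilon$ with probability at least $1-\delta$. It uses at most $M\log(2n/\delta)$ samples and time $O(nM\log(2n/\delta))$, where:*

*(i) for $\beta=1$, $M=(k/\varepsilon)^C$ with $C=O\big(B^4\mu^{-2}\log^4(B/\mu)\big)=\tilde O(b^4/\mu^2)$;*

*(ii) for fixed $b$, $\mu$ and $\beta\in(1,2)$, $\log M=\Lambda^{\beta^3/(2-\beta)+o(1)}$ as $\Lambda\to\infty$.*

The Rényi entropy of order $q\in[0,1)$ is $H_q(\pi)=\frac1{1-q}\log\sum_{x:\pi(x)>0}\pi(x)^q$. Support size at most $k$ is the condition $H_0(\pi)\le\log k$.

**Corollary 6 (Polynomial recovery).** *Fix $\mu$. Recovery takes $\mathrm{poly}(k/\varepsilon)\log(2n/\delta)$ samples, and $n$ times as much time, in each of the following cases:*

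*(i) $H_q(\pi)\le\log k$ for a fixed $q<1$;*

*(ii) the $j$-th largest probability is at most $kj^{-s}$ for all $j$, for a fixed $s>1$;*

*(iii) $\pi$ belongs to a family $\mathcal P_k$ that is closed under relabeling and, for every $\eta$, is learnable to error $\eta$ from $\mathrm{poly}(k/\eta)$ clean samples.*

These guarantees extend to every fixed, known memoryless channel on finite alphabets whose rows are linearly independent (Section 7).

## 5 LOWER BOUNDS

All our lower bounds come from one family of signed measures that the noise almost annihilates.

**Lemma 7.** *Let $\gamma\in(0,1]$, and let $r,t\ge1$ be integers. Put*
$$
\chi=\frac{4\mu^2}{1-\mu^2},\qquad n=\lceil2(1+\chi)t^6\rceil,\qquad \lambda_j=\frac{j^{2+\gamma}}r\quad(0\le j\le t).
$$
*Let $Q_j$ be the law of $n$ independent bits of mean $\lambda_j/n$. There are reals $m_0,\dots,m_t$ with $\sum_jm_j=0$ and $|m_j|\le4\cdot2^{-\gamma j}$ such that $f=\sum_jm_jQ_j$ satisfies*
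$$
f(0)\ge\frac{e^{-10r}}8,\qquad \|T_\mu f\|_1\le\frac8{\gamma\sqrt{t!}}.
$$

### 5.1 The Threshold at β = 2

**Theorem 8.** *Fix $\mu\in(0,1)$ and $\beta\in(1,2]$, and let $b=1$, $k=3$. For every small enough $\varepsilon$, there are a dimension $n$ and two distributions satisfying Assumption 1 such that estimating $\pi(0)$ to within $\varepsilon$, with probability $2/3$ under both, requires at least $N$ samples, where*
$$
N=\begin{cases}\exp\big(\Lambda^{1/(2-\beta)-o(1)}\big),&1<\beta<2,\\[2pt] \exp\big(\exp(\Omega(\Lambda^{1/3}))\big),&\beta=2.\end{cases}
$$
*The dimension satisfies $n=O(\log^6N)$.*

The classes in Assumption 1 grow with $\beta$. Theorems 5 and 8 therefore show that quasi-polynomial recovery is possible if and only if $\beta<2$.

Moreover, $1/(2-\beta)>\beta$ for $\beta\in(1,2)$, whereas $\exp(O(\Lambda^\beta))$ clean samples suffice. So throughout $1<\beta\le2$, noise raises the sample complexity by more than any polynomial, in contrast with $\beta=1$.

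### 5.2 Bounded Shannon Entropy

**Theorem 9.** *For every $\mu\in(0,1)$ there are $c,C,\varepsilon_0>0$ such that the following holds for $H\ge1$ and $\varepsilon\le\varepsilon_0$. Every distribution with Shannon entropy at most $H$ can be recovered from $\exp(\exp(CH/\varepsilon))\log(2n/\delta)$ samples. In some dimension $n\le e^{CH/\varepsilon}$, estimating $\pi(0)$ to within $\varepsilon$ with probability $2/3$ over this class requires $\exp(\exp(cH/\varepsilon))$ samples.*

Taking $H=\log k$ and $\varepsilon$ constant gives a lower bound of $\exp(k^{\Omega(1)})$. Thus Corollary 6(i) fails at $q=1$.

## 6 CONCLUSIONS AND FUTURE WORK

Polynomial-time noisy population recovery does not require bounded support. Any power-law tail suffices, and for families closed under relabeling this is the condition that clean samples already require. For heavier tails the cost of noise is superpolynomial, and recovery stops being quasi-polynomial at $\beta=2$.

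The thresholds are exact, but the exponents are not. For $1<\beta<2$, our upper and lower exponents of $\Lambda$ differ by the factor $\beta^3$. We also have not optimized the dependence on $b$ and $\mu$ in Theorem 5(i). Adapting to unknown tail parameters is a further open question.

# Supplementary Materials

## 7 BACKGROUND ON THE NOISE CHANNEL

**Unbiased indicators.** For a coordinate $i$ and a bit $v$, put
$$
\xi_{i,v}(y)=\frac{\mathbf 1\{y_i=v\}-(1-\mu)/2}{\mu}.
$$
Then $\mathbb E[\xi_{i,v}\mid x]=\mathbf 1\{x_i=v\}$ and $|\xi_{i,v}|\le1/\mu$. Variables belonging to different coordinates are independent given $x$.

**Two copies from one.** This is an instance of the extremal property of randomized response (Kairouz et al., 2015). Write bits as signs, so that $\mathbb E[y_i\mid x]=\mu x_i$. Given $y$, draw the pairs $(y_i',y_i'')$ independently, with probabilities
$$
\tfrac14\Big(1+\tfrac{\mu^2}4y_i'y_i''+\tfrac12y_i(y_i'+y_i'')\Big).
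$$
These four numbers are nonnegative and sum to one. Averaging over $y_i$ gives $\frac14(1+\frac\mu2x_iy_i')(1+\frac\mu2x_iy_i'')$, which is the law of two independent copies with parameter $\mu/2$.

**Other channels.** Let $W$ be a channel matrix with linearly independent rows, and let $W^+$ be a right inverse. Encode the input symbols as distinct binary words of equal length. Let $V_\nu$ be the channel that outputs the word with bit-flip noise of parameter $\nu$, so that $V_0$ has uniform rows.

Let $U$ be the channel from outputs of $W$ to words that has uniform rows, and put $P=U+W^+(V_\nu-V_0)$. The rows of $P$ sum to one, its entries are nonnegative for small $\nu>0$, and $WP=V_\nu$. Post-processing by $P$ thus produces bit-flip noise, and the encoding leaves $K_\pi$ unchanged.

## 8 MAIN PROOFS

### 8.1 Proof of Lemma 1

Suppose that $K_\pi(2\varepsilon)>N$, and let $s$ be the support size of $\pi$. Relabel $\pi$ by a uniformly random injection into $\{0,1\}^n$. The atoms that do not appear in the sample always have total mass greater than $2\varepsilon$.

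Condition on the sampled atoms, their labels, and the output $\hat\pi$. Success requires $\|\hat\pi\|_1\le2$. The label of each unseen atom is uniform on at least $2^n-s$ strings. So when $\|\hat\pi\|_1\le2$, the expected sum of $|\hat\pi|$ over the unseen labels is at most $2s/(2^n-s)$.

Success also requires this sum to exceed $\varepsilon$. By Markov's inequality, the success probability averaged over relabelings tends to zero as $n\to\infty$, a contradiction. ∎

### 8.2 Construction of the Lists

Lemma 2 needs a polynomial-time solution to the enumeration problem of Batman et al. (2013). We use a prefix search with product weights. A minority bit is enforced exactly, while a majority bit is only mildly favored, which keeps the variance small.

**Lemma 10.** *Let $\pi$ be arbitrary and let $\eta\in(0,1)$. With probability $1-\delta$ one can compute a list of at most $(3/\eta)^A$ strings that contains every $z$ with $\pi(z)\ge\eta$. This takes $(3/\eta)^{O(A)}\log(2n/\delta)$ samples and $O(n)$ time per sample.*

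*Proof.* A call of the procedure receives a prefix $\sigma$ and a weight $w:\{0,1\}^n\to[0,1]$. The weight is a product of one-coordinate factors on coordinates of $\sigma$, and it equals $1$ on every extension of $\sigma$. The *score* of the call is $s=\mathbb E_\pi w$. The first call has the empty prefix and $w=1$.

Using fresh samples, the call estimates
$$
s_{i,v}=\mathbb E_\pi\big[w(x)\mathbf 1\{x_i=v\}\big]
$$
to within $\eta/100$, for all coordinates $i$ after $\sigma$ and both bits $v$. A bit $v$ is *live* at $i$ if $\hat s_{i,v}\ge\eta/2$. The call scans these coordinates in order.

- If no bit is live, it stops.
- If one bit is live, it appends that bit to $\sigma$ and continues.
- If both are live, let $v$ have the smaller estimate and let $\bar v=1-v$. Put $\hat\theta=\hat s_{i,v}/(\hat s_{i,0}+\hat s_{i,1})$ and $\tau=\mu^2\hat\theta$. The call makes the following two recursive calls and stops:
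$$
\big(\sigma v,\ w\cdot\mathbf 1\{x_i=v\}\big),\qquad \big(\sigma\bar v,\ w\cdot(1-\tau\mathbf 1\{x_i=v\})\big).
$$

A call whose prefix reaches length $n$ outputs it. Assume first that all estimates are accurate.

*Completeness.* If $\pi(z)\ge\eta$ and $z$ extends $\sigma$, then $s_{i,z_i}\ge\eta$, so $z_i$ is live. Hence $z$ is output.

*List size.* At a branching step put $\theta=s_{i,v}/s$. Both true values $s_{i,0},s_{i,1}$ are within a factor $1\pm1/50$ of their estimates. Therefore $\theta/2\le\hat\theta\le2\theta$ and $\theta\le0.6<e^{-1/2}$.

The children have scores $\theta s=s_{i,v}$ and $(1-\tau\theta)s\ge s_{i,\bar v}$, both at least $\eta/3$. The choice of $A$ gives $\theta^{A-2}\le\mu^2/2$, so
$$
\theta^A+(1-\tau\theta)^A\le\tfrac12\mu^2\theta^2+1-\tau\theta\le1.
$$
Thus the sum of $s^A$ over the leaves of the recursion tree never exceeds $1$. There are at most $(3/\eta)^A$ leaves and at most twice as many calls.

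*Variance.* Replace each indicator in $w$ by the corresponding $\xi_{i,v}$. This gives a statistic $\hat w(y)$ with conditional mean $w(x)$. We claim that $\mathbb E[\hat w^2\mid x]\le s^{-A}$ for all $x$.

The claim holds at the root. Passing to the first child multiplies the second moment by at most $\mu^{-2}\le\theta^{-A}$. Passing to the second child multiplies it by at most
$$
1+\tau^2/\mu^2=1+\tau\hat\theta\le e^{2\tau\theta}\le(1-\tau\theta)^{-A}.
$$
This proves the claim. Hence $\hat w\,\xi_{i,v}$ is unbiased for $s_{i,v}$ and has second moment at most $\mu^{-2}(3/\eta)^A$.

*Accuracy.* Condition on all earlier calls being accurate. By median-of-means and a union bound over $(i,v)$, a batch of $(3/\eta)^{O(A)}\log(2n/\delta)$ samples makes the next call accurate except with probability $\delta/(2(3/\eta)^A)$. A union bound over the first $2(3/\eta)^A$ calls finishes the proof. We abort if the bound on the number of calls is exceeded. ∎

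*Proof of Lemma 2.* Since $u\ge\log k>1$ and $\beta\le2$,
$$
K_\pi(e^{-u}/2)\le\exp\big(b(3u)^\beta\big)\le K:=e^{9bu^\beta}.
$$
Apply Lemma 10 with $\eta=e^{-u}/(2K)$. The list misses mass at most $e^{-u}/2+K\eta=e^{-u}$. The size and cost bounds follow from $\log(3/\eta)\le12bu^\beta$. ∎

### 8.3 Proofs of the Recovery Guarantees

*Proof of Lemma 3.* Let $d=\lceil\frac32\sqrt{R\ell}\log(eR/\ell)\rceil$ and $t=\min\{R,\ell+d\}$. The stated bounds on $t$ hold. If $t=R$, take $p(w)=\prod_{i=1}^R(1-w/i)$. Otherwise let $\mathsf T_d$ be the Chebyshev polynomial of degree $d$ and take
$$
p(w)=\prod_{i=1}^\ell\Big(1-\frac wi\Big)\cdot\frac{\mathsf T_d\big(\frac{R+\ell-2w}{R-\ell}\big)}{\mathsf T_d\big(\frac{R+\ell}{R-\ell}\big)}.
$$
Then $p(0)=1$, and $p$ vanishes at $1,\dots,\ell$. For integers $\ell<w\le R$, the first product has absolute value $\binom{w-1}\ell\le(eR/\ell)^\ell$, and the numerator has absolute value at most $1$. The denominator is at least
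$$
\frac12\left(\frac{\sqrt R+\sqrt\ell}{\sqrt R-\sqrt\ell}\right)^d\ge\frac12e^{2d\sqrt{\ell/R}}\ge\frac12(eR/\ell)^{3\ell}.
$$
So $|p(w)|\le2e^{-2\ell}\le e^{-\ell}$.

In both cases Newton's formula gives $c_j=\sum_{i\le j}(-1)^{j-i}\binom jip(i)$. Since $j\le t\le R$, we get $|c_j|\le2^j$. ∎

*Proof of Theorem 4.* Put
$$
F(x)=\Pr(y'\text{ passes}\mid x),\qquad h(x)=\sum_{S\in\mathcal D}c_{|S|}x^S.
$$
The copies are independent given $x$, so $\mathbb EX_a=\sum_x\pi(x)F(x)h(x)$.

**Step 1: the filter.** Let $z\in L(u_j)$ with $|z|>R_j$. By Hoeffding's inequality, both $\Pr(|y'\cap z|\ge|z|/2\mid x=0)$ and $\Pr(|y'\cap z|<|z|/2\mid x=z)$ are at most
$$
e^{-\mu^2|z|/8}\le e^{-2B4^ju^\beta}\le e^{-Bu_j^\beta-u_j}.
$$
Here we used $u_j^\beta\le4^ju^\beta$ and $u_j\le Bu_j^\beta$. A union bound over the lists gives
$$
1-F(0)\le\sum_{j\ge0}e^{-u_j}\le2e^{-u}.\tag{3}
$$
A string $x$ with $|x|>R_j$ either lies outside $L(u_j)$ or has $F(x)\le e^{-u_j}$. Therefore
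$$
\sum_{|x|>R_j}\pi(x)F(x)\le2e^{-u_j}\qquad(0\le j\le J).\tag{4}
$$

**Step 2: the polynomial.** If $x\in\mathcal C$, every subset of $x$ of size at most $t$ lies in $\mathcal D$, so $h(x)=p(|x|)$. For any $x$ with $|x|\le R_j$, listed or not,
$$
|h(x)|\le\sum_{i\le t}2^i\binom{R_j}i\le(2eR_j/t)^t.
$$
Condition (1) and $t\le R$ imply $4^t\le e^{u/2}$. Hence, for every $j\ge0$,
$$
|h(x)|\le4^{jt}(8eR/t)^t\le e^{(j+1)u/2}\qquad\text{if }|x|\le R_{j+1}.\tag{5}
$$
Finally, for every $x$,
$$
|h(x)|\le\sum_{S\in\mathcal D}|c_{|S|}|\le|\mathcal C|\,(2eR/t)^t\le2e^{Bu^\beta+u/2}.\tag{6}
$$

**Step 3: the bias.** We split $\sum_x\pi(x)F(x)h(x)$ into five parts.

1. The term $x=0$ is $\pi(0)F(0)$, which is within $2e^{-u}$ of $\pi(0)$ by (3).
2. The other members of $\mathcal C$ contribute at most $e^{-\ell}$ in absolute value, by Lemma 3.
3. Strings outside $\mathcal C$ with $|x|\le R$ lie outside $L(u)$. By (5) they contribute at most $e^{-u}e^{u/2}$.
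4. By (4) and (5), the shells $R_j<|x|\le R_{j+1}$ with $0\le j<J$ contribute at most
$$
\sum_{j\ge0}2e^{-2^ju+(j+1)u/2}\le\sum_{j\ge0}2e^{-(j+1)u/2}\le4e^{-u/2}.
$$
5. By (4), (6) and the choice of $J$, strings with $|x|>R_J$ contribute at most $4e^{-Bu^\beta+u/2}\le4e^{-u/2}$.

Since $u\ge2\ell$, the errors sum to at most $12e^{-\ell}$.

**Step 4: the range.** By (6), $|X_a|\le2e^{Bu^\beta+u/2}(2/\mu)^t$. This is $e^{O(Bu^\beta)}$, because $t\le u$ and $\log(2/\mu)\le B$. ∎

*Proof of Theorem 5.* **Correctness.** Compute each of the $J+2$ lists with failure probability $\delta/(2J+4)$. Given good lists, Hoeffding's inequality and a union bound over $L(\Lambda)$ show that, with probability $1-\delta/2$, every average in Algorithm 1 is within $e^{-\ell}$ of its mean. Theorem 4 then gives
$$
\|\hat\pi-\pi\|_1\le e^{-\Lambda}+13e^{-\ell}e^{B\Lambda^\beta}\le\varepsilon/3+13(\varepsilon/3)^B\le\varepsilon.
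$$

**Size of $u$.** Write $u=s\ell$ and $G=17B\mu^{-2}\ell^{\beta-1}$, so that $R/\ell\le Gs^\beta$. By Lemma 3,
$$
t\log(8eR/t)\le4\sqrt{R\ell}\,\log^2(8eR/\ell)\le4\ell\sqrt G\,s^{\beta/2}\log^2(8eGs^\beta).
$$
So (1) holds whenever
$$
s^{1-\beta/2}\ge8\sqrt G\,\log^2(8eGs^\beta).
$$
This is true for all $s\ge C_\beta(G\log^4G)^{1/(2-\beta)}$, with $C_\beta$ depending only on $\beta$. The least admissible integer therefore satisfies
$$
u=O_\beta\big(\ell\,(G\log^4G)^{1/(2-\beta)}\big).\tag{7}
$$

**Cost.** We have $\Lambda\le u_J<4Bu^\beta$, and one evaluation of $X_a$ takes time $O(n(|Z|+|\mathcal D|))$. By Lemma 2 and Theorem 4, all costs are as claimed with
$$
\log M=O\big(Bu_J^\beta\big)=O\big(B^{1+\beta}u^{\beta^2}\big).
$$
For $\beta=1$ we have $G=17B/\mu^2$ and $\ell=O(B\Lambda)$, so (7) gives (i). For $1<\beta<2$, (7) gives $u\le\ell^{1/(2-\beta)+o(1)}$, and $\ell=O(\Lambda^\beta)$ gives (ii). ∎

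*Proof of Corollary 6.* In case (i), the strings of probability below $\theta$ have total mass at most $\theta^{1-q}\sum_x\pi(x)^q\le(k\theta)^{1-q}$. At most $1/\theta$ strings remain, so $K_\pi(\eta)\le k\eta^{-1/(1-q)}$.

In case (ii), the mass outside the $K$ heaviest strings is at most $kK^{1-s}/(s-1)$. In case (iii), Lemma 1 gives $K_\pi(\eta)\le\mathrm{poly}(k/\eta)$.

In each case Assumption 1 holds with $\beta=1$ and a constant $b$, so Theorem 5(i) applies. ∎

### 8.4 Proofs for Section 5

*Proof of Lemma 7.* Define
$$
m_j=(-1)^t\,\frac{\prod_{i=1}^t\lambda_i}{\prod_{0\le i\le t,\ i\ne j}(\lambda_j-\lambda_i)}.
$$
Then $\sum_jm_j\varphi(\lambda_j)$ is $(-1)^t\prod_{i\ge1}\lambda_i$ times the divided difference $\varphi[\lambda_0,\dots,\lambda_t]$. Since $\lambda_0=0$, the Hermite–Genocchi formula gives, for every smooth $\varphi$,
$$
\sum_jm_j\varphi(\lambda_j)=\Big(\prod_{i=1}^t\lambda_i\Big)\int_{\substack{s_1,\dots,s_t\ge0\\ s_1+\dots+s_t\le1}}(-1)^t\varphi^{(t)}\Big(\sum_is_i\lambda_i\Big)\,ds.\tag{8}
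$$
In particular, $\sum_jm_j\lambda_j^d=0$ for $0\le d<t$.

**Decay of the weights.** We have $m_0=1$. For $j\ge1$, with products over $1\le i\le t$,
$$
\frac1{|m_j|}=\prod_{i\ne j}\big|1-(j/i)^{2+\gamma}\big|\ge\prod_{i\ne j}\big|1-(j/i)^2\big|\cdot\prod_{i<j}(j/i)^\gamma.
$$
Here we used $1-s^{2+\gamma}\ge1-s^2$ for $0<s<1$, and $s^{2+\gamma}-1\ge s^\gamma(s^2-1)$ for $s>1$. The two products on the right equal
$$
\frac{(t-j)!\,(t+j)!}{2\,(t!)^2}\ge\frac12\qquad\text{and}\qquad\Big(\frac{j^j}{j!}\Big)^\gamma\ge2^{\gamma(j-1)}.
$$
Hence $|m_j|\le4\cdot2^{-\gamma j}$. Since $1-2^{-\gamma}\ge\gamma/2$, for every real $j_0\ge0$,
$$
\sum_{j\ge j_0}|m_j|\le\frac8\gamma\,2^{-\gamma j_0}.\tag{9}
$$

**Mass at the origin.** Take $\varphi(\lambda)=(1-\lambda/n)^n$, so that the left side of (8) is $f(0)$. For $0\le\lambda\le\lambda_t\le t^3$,
$$
(-1)^t\varphi^{(t)}(\lambda)=\prod_{i<t}\Big(1-\frac in\Big)\cdot\Big(1-\frac\lambda n\Big)^{n-t}\ge\Big(1-\frac{t^2}{2n}\Big)\Big(1-\frac{\lambda^2}n\Big)e^{-\lambda}\ge\frac{e^{-\lambda}}4.
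$$
Let $E_1,E_2,\dots$ be independent standard exponential variables. The function $\prod_i\lambda_ie^{-\lambda_is_i}$ is the joint density of the variables $E_i/\lambda_i$, so (8) gives
$$
f(0)\ge\frac14\Pr\Big(\sum_{i=1}^t\frac{E_i}{\lambda_i}\le1\Big)\ge\frac14\Pr\Big(\sum_{i=1}^\infty\frac{E_i}{i^2}\le\frac1r\Big).
$$
The terms with $i>4r$ have total mean at most $1/(4r)$. They therefore sum to at most $1/(2r)$ with probability at least $1/2$.

The terms with $i\le4r$ sum to at most $1/(2r)$ if $E_i\le i^2/(8r^2)$ for each of them. Since $1-e^{-s}\ge s/3$ on $[0,2]$, this has probability at least
$$
\frac{((4r)!)^2}{(24r^2)^{4r}}\ge\Big(\frac2{3e^2}\Big)^{4r}\ge e^{-10r}.
$$
The two events are independent, so $f(0)\ge e^{-10r}/8$.

**Effect of the noise.** Under $T_\mu Q_j$ the bits are independent with mean $(1-\mu)/2+\mu\lambda_j/n$. A one-coordinate calculation gives
$$
\sum_y\frac{T_\mu Q_i(y)\,T_\mu Q_j(y)}{T_\mu Q_0(y)}=\Big(1+\frac{\chi\lambda_i\lambda_j}{n^2}\Big)^n.
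$$
Use Cauchy–Schwarz, the vanishing moments, (9), and $\chi\lambda_t^2/n\le1/2$:
$$
\|T_\mu f\|_1^2\le\sum_y\frac{(T_\mu f(y))^2}{T_\mu Q_0(y)}=\sum_{d=t}^n\binom nd\frac{\chi^d}{n^{2d}}\Big(\sum_jm_j\lambda_j^d\Big)^2\le\frac{64}{\gamma^2}\sum_{d\ge t}\frac{2^{-d}}{d!}\le\frac{64}{\gamma^2\,t!}.\qquad∎
$$

**From the signed measure to two distributions.** Let $0<\rho\le\gamma/8$, and let $m_j^+$ and $m_j^-$ be the positive and negative parts of $m_j$. Note that $Q_0$ is the point mass at $0$. Define
$$
\pi_\pm=\Big(1-\rho\sum_jm_j^+\Big)Q_0+\rho\sum_jm_j^\pm Q_j.
$$
By (9) and $\sum_jm_j=0$, these are probability distributions, and $\pi_+-\pi_-=\rho f$.

The total variation distance between $N$ noisy samples from $\pi_+$ and from $\pi_-$ is at most $N/(2\sqrt{t!})$. An estimator that is $\varepsilon$-accurate with probability $2/3$ distinguishes the two as soon as $\rho f(0)>2\varepsilon$. Consequently,
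$$
\rho\,e^{-10r}>16\varepsilon\quad\Longrightarrow\quad\text{at least }\tfrac23\sqrt{t!}\text{ samples are needed.}\tag{10}
$$

*Proof of Theorem 8.* Let $r=\lfloor\log(1/\varepsilon)/12\rfloor$, and let $t$ be the largest integer with
$$
t^{2-\beta}\log^3t\le r/168.\tag{11}
$$
Then $t=r^{1/(2-\beta)-o(1)}$ for $\beta<2$, and $\log t=\Theta(r^{1/3})$ for $\beta=2$. Take $\gamma=1/\log t$ and $\rho=\gamma e^{-r}/8$. For small $\varepsilon$ we have
$$
\gamma\le1,\qquad\log(n+1)\le7\log t,\qquad14\log t\le r^{\beta-1},\qquad\rho e^{-10r}>16e^{-12r}\ge16\varepsilon.
$$
By (10), at least $N=e^t$ samples are needed, and $n=O(t^6)$. It remains to verify Assumption 1. We show that $K_{\pi_\pm}(e^{-u})\le\exp(u^\beta)$ for all $u>0$.

By (9), the components $\rho m_j^\pm Q_j$ have total weight at most $e^{-r}$. For $u\le r$, the single string $0$ therefore carries mass at least $1-e^{-u}$.

Now let $u>r$ and $j_0=u/(\gamma\log2)$. By (9), the components with $j\ge j_0$ have total weight at most $e^{-r}e^{-u}$. Each remaining component has $j\le\min\{j_0,t\}$ and $j^\gamma\le e$, so
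$$
\lambda_j\le\frac{e\,j_0^\beta\,t^{2-\beta}}r\le\lambda_*:=\frac{6u^\beta\,t^{2-\beta}\log^2t}r.
$$
For these components,
$$
Q_j\{|x|>2\lambda_*+u\}\le e^{(e-1)\lambda_*-2\lambda_*-u}\le e^{-u}.
$$
Hence the Hamming ball of radius $2\lambda_*+u$ misses mass at most $2e^{-r}e^{-u}\le e^{-u}$. By (11), the logarithm of its size is at most
$$
(2\lambda_*+u)\log(n+1)\le\frac{84\,u^\beta\,t^{2-\beta}\log^3t}r+7u\log t\le\frac{u^\beta}2+\frac{u\,r^{\beta-1}}2\le u^\beta.\qquad∎
$$

*Proof of Theorem 9.* **Lower bound.** Take $\gamma=r=1$ and $\rho=17e^{10}\varepsilon$. For small $\varepsilon$ we have $\rho\le1/8$, and (10) applies. Under $\pi_\pm$, each bit has mean at most
$$
\frac\rho n\sum_{j\ge1}4\cdot2^{-j}j^3=\frac{104\rho}n.
$$
By subadditivity, the entropy of $\pi_\pm$ is at most $C_1\varepsilon\log(n/\varepsilon)$ for an absolute constant $C_1$.

Choose $t=\lceil e^{cH/\varepsilon}\rceil$ with $c=1/(14C_1)$. For small $\varepsilon_0$ we have $\log n\le7cH/\varepsilon$ and $C_1\varepsilon\log(1/\varepsilon)\le1/2$, so the entropy is at most $H$. By (10), at least $\frac23\sqrt{t!}\ge e^t$ samples are needed.

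**Upper bound.** Put $\eta=e^{-3H/\varepsilon}$. Markov's inequality for $\log(1/\pi(x))$ shows that the strings of probability below $\eta$ have total mass at most $\varepsilon/3$. Lemma 10 therefore gives a list $L$ of size $\exp(O(AH/\varepsilon))$ with $\pi(L)\ge1-\varepsilon/3$.

Choose a set $I$ of at most $|L|$ coordinates on which the members of $L$ are distinct. This can be done greedily, by adding a coordinate that separates two members not yet separated.

For each $a\in L$, estimate $\pi\{x:x_I=a_I\}$ to within $\varepsilon/(3|L|)$ by averaging $\prod_{i\in I}\xi_{i,a_i}$, and output the result as $\hat\pi(a)$. The statistic is unbiased and bounded by $\mu^{-|L|}$, so Hoeffding's inequality gives the claimed sample size.

The events $\{x_I=a_I\}$ are disjoint, and each contains exactly one member of $L$. The strings outside $L$ thus add at most $\varepsilon/3$ to the estimates in total. Together with the sampling error $\varepsilon/3$ and the missing mass $\varepsilon/3$, this gives $\|\hat\pi-\pi\|_1\le\varepsilon$. ∎
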